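# Byzantine-Robust Convex Learning: The Optimal Statistical Rate for Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data are stored on worker machines, Byzantine workers may inspect the honest data before choosing their messages. Yin, Chen, Ramchandran and Bartlett (2018) control this dependence by a covering argument, which puts a factor $\sqrt d$ into their bound on the population gradient norm. We determine how far this factor can be reduced. Suppose that $m$ workers hold $n$ points each and that an $\alpha$ fraction of them are Byzantine. For convex, Lipschitz, smooth losses on $\mathbb R^d$, the smallest gradient norm attainable with high probability is
$$
\frac{\alpha}{\sqrt n}+\frac{\big(1+\alpha d\,(1+\alpha m/n)\big)^{1/4}}{\sqrt{nm}},
$$
up to logarithmic factors and truncation at a constant. The lower bound holds for all randomized algorithms with unlimited communication, and it carries over to non-convex losses. The dimension disappears from the rate when the Byzantine workers cannot see the honest data.

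## 1 Introduction

Large training sets are usually spread over many machines, some of which can fail or be taken over. In the Byzantine model (Lamport et al., 1982), such machines may send anything. Yin et al. (2018) asked what statistical accuracy survives these failures. Their target rate is $\alpha/\sqrt n+1/\sqrt{nm}$, which they show is necessary already for mean estimation.

In their model the data are drawn once and are known to the Byzantine machines. These machines can therefore try to steer the learner to a parameter at which the honest data mislead. Yin et al. exclude this by proving that the aggregated gradient is accurate everywhere. If the gradients have total variance $V^2$ and skewness $S$, and $m\gtrsim d$, their Theorem 3 finds a point with
$$
\|\nabla F(w)\|=\widetilde O\Big(V\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac d{nm}}+\frac Sn\Big)\Big), \tag{1}
$$
where $F$ is the population loss. Under the same normalization, their lower bound does not involve $d$. They leave the optimal dependence on $d$ open.

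We show that for convex losses neither bound is tight. With $N=nm$, define
$$
\delta=\sqrt{\frac{\alpha}{N}}+\frac\alpha n,\qquad \Gamma=\Big(\frac{\delta^2d}{N}\Big)^{1/4}. \tag{2}
$$
The optimal rate is $V(\alpha/\sqrt n+1/\sqrt N+\Gamma)$.

The new term has a heuristic explanation. Byzantine machines can move an estimate by $\delta$ in a direction that the learner cannot identify. A learner that must stay $\varepsilon$-accurate cannot stop this movement from carrying about $d\delta^2/\varepsilon^2$ nats of information. About $N\varepsilon^2$ nats suffice to point to a place where $N$ samples err by $\varepsilon$. The two quantities are equal at $\varepsilon=\Gamma$.

### 1.1 Our Contributions

- **Lower bound.** Every algorithm pays $\Gamma$, even if each sample loss is convex and the Byzantine machines only falsify their data (Theorem 2). In high dimension, one Byzantine machine rules out every nontrivial high-probability guarantee.
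- **Matching algorithm.** The rate is attained simultaneously in $\alpha,n,m$ and $d$ (Theorem 1).
- **Knowledge and confidence.** The term $\Gamma$ vanishes against machines that cannot see the data (Proposition 1). If a sizeable failure probability $\gamma$ is allowed, the term is capped at $\sqrt{\alpha/(\gamma n)}$, and this is also optimal (Corollary 1).

The main difficulty in the upper bound is that Byzantine machines influence which honest machines get discarded. A union bound over this choice would replace $\alpha/\sqrt n$ by $\sqrt{\alpha/n}$. We avoid the loss by showing that, in a strongly convex empirical problem, deleting machines has almost the same effect as slightly reweighting the data.

Our algorithm collects all the data and takes exponential time. Its purpose is to show that the lower bound is sharp.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$, and $1_S$ for the indicator vector of $S$. Products of weight vectors are coordinatewise. The letters $c,C$ denote positive universal constants. A tilde hides factors polylogarithmic in $d$, $N$, $1/\gamma$ and the ratio $LD/V$ introduced below.

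## 2 Related Work

Chen et al. (2017) and Yin et al. (2018) analyze robust gradient descent on stored data. Zhu et al. (2023) improve its dependence on dimension by using high-dimensional mean estimators. The lower bounds in the last two papers come from mean estimation.

Alistarh et al. (2018) obtain dimension-free rates when Byzantine messages depend only on present and past samples. Karimireddy et al. (2021), Shi et al. (2025) and Ruan et al. (2026) also work with stochastic gradient oracles. Hoang (2024) shows that high dimension defeats particular aggregation rules, whereas our lower bound concerns all algorithms.

Adversaries that see the sample are known to be stronger for some other tasks (Deng et al., 2020; Canonne et al., 2023). Blanc and Valiant (2024) bound the gap by a polynomial in the sample size and the logarithm of the domain size. Closest to our attack is work on robust mean testing (Narayanan, 2022; Canonne et al., 2023), where corrupted points are correlated with the sum of the honest ones. For $n=1$, our threshold $m\approx\alpha^2d/\varepsilon^4$ has the same form as theirs, under a different normalization. Our lower bound also uses a correlation identity of the kind found in tracing attacks (Dwork et al., 2015b).

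The algorithm draws on four known ideas:

- recursive regularization (Allen-Zhu, 2018; Foster et al., 2019);
- selection of a resilient subset (Steinhardt et al., 2018);
- output perturbation (Chaudhuri et al., 2011);
- generalization through bounded likelihood ratios (Dwork et al., 2015a).

Lemma 4 is in the spirit of entropy-efficient measure decompositions (Eldan, 2020).

## 3 Problem Setup

Each honest worker stores $n$ independent points from an unknown distribution $\mathcal D$. The loss $f(w;z)$, $w\in\mathbb R^d$, is known, and $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$.

An unknown set $\mathcal B\subset[m]$ of $q=\alpha m$ workers is Byzantine, where $1\le q\le m/2$. This set is fixed before the data are drawn, and $\mathcal H$ denotes its complement. The Byzantine machines know $\mathcal D$, the algorithm and all the data, but not the master's private coins. Communication and computation are unrestricted.

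**Assumption 1.** Each $f(\cdot;z)$ is convex, $V$-Lipschitz and $L$-smooth on $\mathbb R^d$. The function $F$ has a minimizer of norm at most $D$.

**Definition 1 (Optimal rate).** Let $\varepsilon^*(\gamma)$ be the infimum of all $\varepsilon$ with the following property. For every loss, some algorithm returns $\widehat w$ with $\mathbb P\{\|\nabla F(\widehat w)\|>V\varepsilon\}\le\gamma$ under every attack, whenever Assumption 1 holds.

Throughout, we set
$$
J=1+\big\lceil\log_2(2+LD\sqrt N/V)\big\rceil,\qquad \ell=\log(20NJ/\gamma).
$$

## 4 Robust Recursive Regularization

Divide the loss by $V$, so that $V=1$. The master collects the data, replacing malformed reports by a fixed data point. It lists the $N$ points machine by machine and deals them cyclically into $J$ blocks.

Phase $j$ uses block $j$ to produce a point $x_j$. Let $x_0=0$, $\lambda_0=0$ and $\lambda_j=2^{j-1}/(D\sqrt N)$ for $j\ge1$. For nonnegative weights $u$ on block $j$, define
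$$
r_j(w)=\sum_{i=1}^j\frac{\lambda_i-\lambda_{i-1}}2\|w-x_{i-1}\|^2,\qquad
W_j(u)=\arg\min_w\sum_su_s\big(f(w;z_s)+r_j(w)\big).
$$
Rescaling $u$ does not change $W_j(u)$. Within a phase, we identify a set of machines with their points in the block.

Each phase draws independent multipliers $\omega_s=\exp(g_s/(4\sqrt\ell))$, with $g_s\sim\mathcal N(0,1)$. For large constants $C_1,C_2$, the remaining parameters are
$$
M=\frac NJ,\qquad \beta=\frac{2q\lceil n/J\rceil}M,\qquad t=6q\ell,
$$
$$
\bar\delta=C_1\frac{\ell\sqrt{\beta M}+t}M,\qquad \tau=C_2\ell(1+\beta t)+\bar\delta\sqrt{dM},\qquad \sigma=\frac{\bar\delta}{\sqrt\tau}.
$$

**Definition 2 (Tilt).** A *tilt* of a set $S$ is a vector $1_S+\phi$, where $\phi$ is supported on $S$, $\|\phi\|_\infty\le1/2$ and $\|\phi\|^2\le400\beta t$. The tilt is *small* if $\|\phi\|_\infty\le1/4$ and $\|\phi\|^2\le20\beta t$.

**Definition 3 (Certificate).** Write $u\approx u'$ if
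$$
\mathbb P_\omega\big\{\|W_j(u\omega)-W_j(u'\omega)\|\le\bar\delta/\lambda_j\big\}\ge1-e^{-\ell}.
$$
Phase $j$ is *certified* for $I\subset[m]$ if, for every $\mathcal R\subset I$ with $|\mathcal R|\le q$, some small tilt $u$ of $I\setminus\mathcal R$ satisfies $u\approx1_I$.

In words, whichever $q$ machines are removed, the others can reproduce the result. Certification depends only on the reported data and on $x_0,\dots,x_{j-1}$.

> **Algorithm 1.** For $I\subset[m]$, let $\mathrm{Run}(I)$ compute, for $j=1,\dots,J$,
> $$x_j=W_j(1_I\,\omega)+(\sigma/\lambda_j)\,g'_j,\qquad g'_j\sim\mathcal N(0,\mathrm I_d).$$
> 1. Choose $I$ of size $m-q$ to maximize the probability, over the coins of $\mathrm{Run}(I)$, that every phase is certified for $I$.
> 2. Execute $\mathrm{Run}(I)$ with fresh coins and return $\widehat w=x_J$.

### 4.1 Guarantees

**Theorem 1.** *Suppose that Assumption 1 holds and $\alpha\le c\min\{1,n/J\}$. Under every attack, with probability at least $1-\gamma$, Algorithm 1 satisfies*
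$$
\|\nabla F(\widehat w)\|\le CJ^3\ell\,V\Big(\frac\alpha{\sqrt n}+\frac1{\sqrt N}+\Gamma\Big).
$$

The proof is in Appendix A. Since $\Gamma\le\delta+\sqrt{d/N}$, this bound is never worse than (1), up to logarithms. It needs no relation between $m$ and $d$.

Either of two relaxations removes the dimension. Both are proved in Appendix B.

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose that the Byzantine reports are independent of the honest data. Then gradient norm $\widetilde O(V(\alpha/\sqrt n+1/\sqrt N))$ is attainable with probability $1-\gamma$.*

**Proposition 2.** *If Assumption 1 holds and $\gamma\ge CJ\alpha$, then gradient norm $\widetilde O(V\sqrt{\alpha/(\gamma n)})$ is attainable with probability $1-\gamma$ under every attack.*

### 4.2 Comparisons

Table 1 lists the term that each guarantee adds to $\alpha/\sqrt n+1/\sqrt N$.

| Method | Adversary sees the data | Additional term |
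|---|---|---|
| Median gradient descent (Yin et al.) | Yes | $\sqrt{d/N}+S/n$ |
| Theorem 1 | Yes | $\Gamma$ |
| Proposition 2, for $\gamma\ge CJ\alpha$ | Yes | $\sqrt{\alpha/(\gamma n)}$ |
| Proposition 1 | No | None |

*Table 1: Gradient norm guarantees for $V=1$, without logarithms. Median gradient descent is efficient and also covers non-convex losses.*

## 5 Lower Bound

**Theorem 2.** *Suppose that $d\ge C\log N$, $LD/V\ge Cd^3N^2$, and*
$$
\frac1{\sqrt N}+\frac\alpha n\le\varepsilon\le c\min\Big\{1,\frac{\Gamma}{\log^{1/4}(dN)}\Big\}.
$$
*There is a loss such that, for every algorithm, some distribution satisfying Assumption 1 and some attack give*
$$
\mathbb P\{\|\nabla F(\widehat w)\|>V\varepsilon\}\ge c\min\Big\{1,\frac{\alpha}{n\varepsilon^2}\Big\}.
$$
*The Byzantine machines fabricate their data and then follow the protocol.*

The proof is in Appendix C. A stationary point of the hard loss encodes two things: an estimate $a$ of one mean vector, and the inner product $\langle\theta,a\rangle$ with a second mean $\theta$. The Byzantine machines take the sampling error in $\theta$ and use it as their own noise in the data for the first mean. This noise has the correct distribution, so the attack is invisible. Yet $a$ becomes correlated with the error in $\theta$, which spoils the inner product.

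The instance also meets the assumptions of Theorems 3 and 6 of Yin et al. on a sufficiently large ball. Its coordinatewise skewness is $O(\sqrt{\log(dN)})$, and its sub-exponential parameter is $O(V\sqrt{\log(dN)/d})$. A polynomially large $LD/V$ affects their error bounds only logarithmically.

**Corollary 1.** *Let $\alpha\le c\min\{1,n/J\}$, $LD/V\ge Cd^3N^2$ and $\gamma\le c$. If $\gamma\le\alpha/n$ or $\gamma\ge CJ\alpha$, then*
$$
\varepsilon^*(\gamma)=\widetilde\Theta\Big(\frac\alpha{\sqrt n}+\frac1{\sqrt N}+\min\Big\{1,\ \Gamma,\ \sqrt{\frac\alpha{\gamma n}}\Big\}\Big).
$$

The proof is in Appendix D. At high confidence, and up to logarithms, the target rate of Yin et al. is therefore attainable exactly when
$$
d\lesssim\frac{(1+\alpha^2m)^2}{\alpha(1+\alpha m/n)}.
$$
For $\alpha=m^{-1/2}$ and $n\ge m$, the threshold is $d\approx\sqrt m$, well inside the range covered by (1).

## 6 Conclusions

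We determined the optimal gradient norm for Byzantine-robust learning of convex losses from stored data. Access to the honest data gives the adversary an advantage that grows as $d^{1/4}$, and no algorithm removes it.

Two questions remain. We do not know whether the rate can be attained in polynomial time with short messages. For non-convex losses our lower bound applies, but we have not proved a matching upper bound.

# Appendix

## A Proof of Theorem 1

We compare the attacked run with a run on honest machines alone. The latter fails with such small probability that the guarantee survives the change of measure.

Take $V=1$. The hypothesis on $\alpha$ gives $\beta\le2\alpha(1+J/n)\le1/20$, and hence $M\ge40$. In each block, any $q$ machines own at most $\beta M/2$ points. Any set of at least $m-2q$ machines owns between $M/2$ and $2M$ points. All multipliers of a phase lie in $[1/2,2]$, except with probability $e^{-2\ell}$.

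Let $v_s(x)=\nabla f(x;z_s)+\nabla r_j(x)$. Strong convexity gives, for every $x$,
$$
\lambda_j\|W_j(u)-x\|\le\frac{\|\sum_su_sv_s(x)\|}{\sum_su_s}. \tag{3}
$$
At $x=W_j(u')$ we have $\sum_su'_sv_s(x)=0$. It follows that $\|\nabla r_j(x)\|\le1$, that $\|v_s(x)\|\le2$, and that
$$
\lambda_j\|W_j(u)-W_j(u')\|\le\frac{\|\sum_s(u_s-u'_s)\,v_s(W_j(u'))\|}{\sum_su_s}. \tag{4}
$$

We also use the inequality of Pinelis (1994): a sum of $k$ independent centered vectors of norm at most $a$ has norm at most $a\sqrt{2kT}$, except with probability $2e^{-T}$.

Let $w_j$ minimize $F+r_j$. The next three lemmas are proved in Appendices A.1–A.3.

**Lemma 1.** *If $\|x_j-w_j\|\le\rho/\lambda_j$ for all $j\in[J]$, then $\|\nabla F(x_J)\|\le N^{-1/2}+6J\rho$.*

**Lemma 2.** *Fix $r_j$ and the $M'$ honest points of block $j$. Delete a uniformly random set of $k\le\beta M'$ of these points, and let $S$ be the rest. Each of the following holds with probability at least $1-e^{-t}$.*

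*(a) Some small tilt $u$ of $S$ satisfies $u\approx1_{\mathcal H}$.*

*(b) For every small tilt $u$ of $S$, some tilt $u'$ of $\mathcal H$ satisfies $u\approx u'$.*

For $I'\subset\mathcal H$, let $K_{j,I'}(A)$ be the probability that phase $j$ of $\mathrm{Run}(I')$ returns a point of $A$ and has all multipliers on $I'$ in $[1/4,4]$. This kernel depends only on the honest data and on $x_0,\dots,x_{j-1}$.

**Lemma 3.** *Fix the reported data and $x_0,\dots,x_{j-1}$. Suppose that a tilt $u$ of $I'\subset\mathcal H$ satisfies*
$$
\mathbb P_\omega\big\{\|W_j(1_I\omega)-W_j(u\omega)\|\le2\bar\delta/\lambda_j\big\}\ge1-2e^{-\ell}.
$$
*After an exceptional event of probability at most $5e^{-\ell}$ is removed, the law of $x_j$ in $\mathrm{Run}(I)$ is at most $e^{5\tau}K_{j,I'}$.*

**Certification.** In $\mathrm{Run}(\mathcal H)$, the honest points of block $j$ are i.i.d. and independent of $r_j$. By exchangeability, Lemma 2 applies to the deletion of any fixed set of at most $q$ honest machines. There are at most $(m+1)^q\le e^{q\ell}$ such sets. So each of (a) and (b) holds for all of them, except with probability
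$$
e^{q\ell-t}=e^{-5q\ell}. \tag{5}
$$
By (a), all phases of $\mathrm{Run}(\mathcal H)$ are certified, except with probability $Je^{-\ell}$. For every data set, the chosen $I$ has at least the certification probability of $\mathcal H$. The same bound therefore holds for the actual run.

**Accuracy of honest runs.** Fix $I'\subset\mathcal H$ with $|I'|\ge m-2q$. Let $Q_{I'}$ be the sub-probability law that draws the honest data and then applies the kernels $K_{j,I'}$. Put
$$
T=8J\tau,\qquad \rho=C\sqrt{T/M}+\sigma(\sqrt d+\sqrt{2T}).
$$
Let $\mathcal F$ be the event that $\|x_j-w_j\|>\rho/\lambda_j$ for some $j$.

Given $r_j$ and the multipliers, the vectors $v_s(w_j)=\nabla f(w_j;z_s)-\nabla F(w_j)$ are independent and centered. Inequality (3), Pinelis' inequality and Gaussian concentration give
$$
Q_{I'}(\mathcal F)\le3Je^{-T}. \tag{6}
$$

**Change of measure when $t\le10J\tau$.** In a certified phase, take $\mathcal R=I\cap\mathcal B$. Then Lemma 3 applies with $I'=I\cap\mathcal H$. This set has at most $e^{q\ell}\le e^{2J\tau}$ possible values. Multiply the kernel bounds over the phases and sum over $I'$. By (6),
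$$
\mathbb P(\mathcal F)\le6Je^{-\ell}+e^{7J\tau}\cdot3Je^{-T}\le\gamma.
$$

**Change of measure when $t>10J\tau$.** Let $\mathcal E_j$ be the event that (b) fails in phase $j$ for some deletion of at most $q$ honest machines. It is determined by the honest data and $x_0,\dots,x_{j-1}$.

Suppose that phase $j$ is certified and $\mathcal E_j$ does not occur. The certificate gives a small tilt $u\approx1_I$ of $I\cap\mathcal H$. Then (b) gives a tilt $u'\approx u$ of $\mathcal H$. So Lemma 3 applies with $I'=\mathcal H$.

Restrict attention to certified runs without exceptional events. To bound the probability that $\mathcal E_j$ is the first of $\mathcal E_1,\dots,\mathcal E_J$ to occur, change measure in the phases before $j$. By (5), this probability is at most $e^{5J\tau}e^{-5q\ell}\le e^{-\ell}$. If none of these events occurs, change measure in all phases. Altogether,
$$
\mathbb P(\mathcal F)\le7Je^{-\ell}+e^{5J\tau}\cdot3Je^{-T}\le\gamma.
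$$

**The rate.** Since $\tau\ge\bar\delta\sqrt{dM}$, we have $\sigma\sqrt d\le\sqrt{\tau/M}$. Hence $\rho\le C\sqrt J(\sqrt{\tau/M}+\bar\delta)$. Also $\bar\delta\le CJ\ell\delta$ and $\beta\le4\alpha J$, so
$$
\frac\tau M\le CJ^2\ell^2\Big(\frac{\alpha^2}n+\frac1N+\Gamma^2\Big).
$$
Finally, $\delta\le N^{-1/2}+\alpha/\sqrt n$. Lemma 1 now gives the theorem. ∎

### A.1 Proof of Lemma 1

Adding a positive multiple of $\|w-x\|^2$ to an objective cannot move its minimizer farther from $x$. Hence $\|w_1\|\le D$ and $\|w_{j+1}-x_j\|\le\|w_j-x_j\|$.

It follows that $\|w_{j+1}-w_j\|\le2\rho/\lambda_j$. Summing gives $\|w_J-w_j\|\le4\rho/\lambda_j$ and $\|w_J-x_j\|\le5\rho/\lambda_j$. By the optimality of $w_J$,
$$
\|\nabla F(w_J)\|\le\lambda_1\|w_J\|+\sum_{j=1}^{J-1}\lambda_j\|w_J-x_j\|\le N^{-1/2}+5J\rho.
$$
Passing from $w_J$ to $x_J$ adds at most $L\rho/\lambda_J\le\rho$. ∎

### A.2 Proof of Lemma 2

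Let $\mathrm{kl}(a\|b)$ be the Kullback–Leibler divergence between Bernoulli laws. Taylor's theorem gives
$$
\mathrm{kl}(a\|b)\ge\frac{(a-b)^2}{2\max\{a,b\}}. \tag{7}
$$
The case $k=0$ is trivial, so let $\pi=k/M'\in(0,\beta]$. We first show that any law on subsets with bounded density can be conditioned so that vector sums concentrate.

**Lemma 4.** *Let $\xi\in\{0,1\}^{M'}$ be random with exactly $k$ ones, and let its law be at most $e^a\,\mathrm{Ber}(\pi)^{\otimes M'}$. Let $\phi=\phi(\xi)\in\mathbb R^{M'}$ satisfy $\|\phi\|^2\le\beta a'$. There is an event $E$ of positive probability with the following properties, where $\bar\xi=\mathbb E[\xi\mid E]$ and $\bar\phi=\mathbb E[\phi\mid E]$.*

*(i) $\sum_s\mathrm{kl}(\bar\xi_s\|\pi)\le2(a+a')$.*

*(ii) For any fixed vectors $v_s$ of norm at most $1$, and for $X\in\{\xi,\phi\}$,*
$$
\mathbb P\Big\{\Big\|\sum_s(X_s-\bar X_s)v_s\Big\|>C\ell\sqrt{\beta M'}\ \Big|\ E\Big\}\le e^{-3\ell}.
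$$

*Proof.* For an event $E$ determined by $\xi$, put
$$
\Psi(E)=\sum_s\mathrm{kl}(\mathbb E[\xi_s\mid E]\,\|\,\pi)+\frac{\|\mathbb E[\phi\mid E]\|^2}\beta,\qquad H(E)=\log\frac1{\mathbb P(E)}.
$$
Among the finitely many such events of positive probability, choose $E$ to maximize $\Psi-2H$. The whole space has nonnegative value, so $2H(E)\le\Psi(E)$.

Divergence from a product measure is at least the sum of the marginal divergences. Hence $\Psi(E)\le a+H(E)+a'$. The two inequalities give $\Psi(E)\le2(a+a')$, which proves (i).

Now let $E'\subset E$ have conditional probability $\vartheta\in(0,1)$, with conditional means $\bar\xi'$ and $\bar\phi'$. Maximality, applied to both $E'$ and $E\setminus E'$, gives
$$
\vartheta\Psi(E')+(1-\vartheta)\Psi(E\setminus E')-\Psi(E)\le2\vartheta\log(e/\vartheta).
$$
The left side equals
$$
\vartheta\Big(\sum_s\mathrm{kl}(\bar\xi'_s\|\bar\xi_s)+\|\bar\phi'-\bar\phi\|^2/\beta\Big)
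$$
plus the corresponding nonnegative term for $E\setminus E'$. Both $\bar\xi$ and $\bar\xi'$ have coordinate sum $k$. So (7) and Cauchy–Schwarz yield
$$
\|\bar X'-\bar X\|_1^2\le8\beta M'\log(e/\vartheta),\qquad X\in\{\xi,\phi\}.
$$
For $y\in[-1,1]^{M'}$ and $x>0$, apply this to $E'=E\cap\{\langle y,X-\bar X\rangle\ge x\}$. We obtain
$$
\mathbb P\{\langle y,X-\bar X\rangle\ge x\mid E\}\le\exp\big(1-x^2/(8\beta M')\big). \tag{8}
$$

Let $Z=\sum_s(X_s-\bar X_s)v_s$, and let $g$ be an independent standard Gaussian vector. Given $X$, with probability at least $1/4$ we have both $|\langle g,Z\rangle|\ge\|Z\|/2$ and $\max_s|\langle g,v_s\rangle|\le\sqrt{2\ell}$. Apply (8) conditionally on $g$, with $y_s=\pm\langle g,v_s\rangle/\sqrt{2\ell}$. This gives
$$
\mathbb P\{\|Z\|\ge x\mid E\}\le8\exp\big(1-x^2/(64\ell\beta M')\big),
$$
which proves (ii). ∎

We return to Lemma 2. Suppose that (a) or (b) fails with probability greater than $e^{-t}$. Let $\xi$ be the indicator of the deleted set, conditioned on that failure. A $\mathrm{Bin}(M',\pi)$ variable equals $k$ with probability at least $1/(M'+1)\ge e^{-t}$. So Lemma 4 applies with $a=2t$.

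Define $\hat\xi_s=\min\{\bar\xi_s,2\beta\}$. By (7), treating coordinates below and above $2\beta$ separately,
$$
\|\hat\xi-\pi\mathbf 1\|^2\le4\beta\sum_s\mathrm{kl}(\bar\xi_s\|\pi),\qquad
\|\bar\xi-\hat\xi\|_1\le8\sum_s\mathrm{kl}(\bar\xi_s\|\pi). \tag{9}
$$

*Part (a).* Use Lemma 4 with $\phi=0$, so that the sum in (9) is at most $4t$. Set
$$
u_s=(1-\xi_s)\frac{1-\pi}{1-\hat\xi_s},\qquad u'=\mathbf 1.
$$
By (9), $u$ is a small tilt of $S$. Moreover,
$$
u_s-(1-\pi)u'_s=\frac{1-\pi}{1-\hat\xi_s}\big((\bar\xi_s-\xi_s)+(\hat\xi_s-\bar\xi_s)\big). \tag{10}
$$

*Part (b).* For each $\xi$, choose a small tilt $u=\mathbf 1-\xi+\phi(\xi)$ that witnesses the failure. Use Lemma 4 with $a'=20t$, so that the sum in (9) is at most $44t$. Set
$$
u'=\frac{\mathbf 1-\hat\xi+\bar\phi}{1-\pi}.
$$
Then $\|u'-\mathbf 1\|_\infty\le1/2$ and $\|u'-\mathbf 1\|\le(\sqrt{176}+\sqrt{20})\sqrt{\beta t}/0.95\le20\sqrt{\beta t}$. So $u'$ is a tilt of $\mathcal H$. Moreover,
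$$
u-(1-\pi)u'=(\bar\xi-\xi)+(\phi-\bar\phi)+(\hat\xi-\bar\xi). \tag{11}
$$

*Conclusion of both parts.* In each part, $u'$ does not depend on $\xi$. Fix $\omega\in[1/2,2]^{M'}$. The vectors $v_s(W_j(u'\omega))$ are then fixed as well, and $\sum_su_s\omega_s\ge cM$.

Apply (4) to the weights $u\omega$ and $(1-\pi)u'\omega$. In (10) or (11), bound the centered terms by Lemma 4(ii) and the last term by (9). For large $C_1$, this gives
$$
\|W_j(u\omega)-W_j(u'\omega)\|\le\bar\delta/\lambda_j
$$
with probability at least $1-2e^{-3\ell}$ given $E$.

Now average over $\omega$. For some $\xi\in E$, the inequality fails with $\omega$-probability at most $2e^{-3\ell}+e^{-2\ell}\le e^{-\ell}$. For this $\xi$ we have $u\approx u'$, contradicting the assumed failure. ∎

### A.3 Proof of Lemma 3

Set $b_s=4\sqrt\ell\log u_s$ on $I'$ and $b_s=0$ elsewhere. Replacing $g$ by $g+b$ turns $1_{I'}\omega$ into $u\omega$. Since $|\log u_s|\le2|u_s-1|$, we have $\|b\|^2+2\ell\le\tau$ for large $C_2$.

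Let $\Delta=\lambda_j(W_j(1_I\omega)-W_j(u\omega))/\sigma$. Compare the law of $(g+b,x_j)$ in $\mathrm{Run}(I)$ with the law of $(g,x_j)$ in $\mathrm{Run}(I')$. At the point produced by $\mathrm{Run}(I)$, the log density ratio is
$$
\langle b,g\rangle+\tfrac12\|b\|^2+\langle\Delta,g'_j\rangle+\tfrac12\|\Delta\|^2.
$$
The vector $\Delta$ is independent of $g'_j$. Hence this expression is at most $\|b\|^2+\|\Delta\|^2+2\ell$, except with probability $2e^{-\ell}$.

By hypothesis, $\|\Delta\|^2\le4\tau$, except with probability $2e^{-\ell}$. The weights $u_s\omega_s$ on $I'$ lie in $[1/4,4]$, except with probability $e^{-2\ell}$. Outside these events the density ratio is at most $e^{5\tau}$. Integrating out the multipliers proves the lemma. ∎

## B Proof of Propositions 1 and 2

Both algorithms use the phases of Section 4 without multipliers or added noise. Again take $V=1$.

**Proposition 1.** Let $\rho=C(\sqrt{M\ell}+q\sqrt{n\ell})/M$. In phase $j$, choose $I$ of size $m-q$ such that
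$$
\|W_j(1_I)-W_j(1_{I\setminus\mathcal R})\|\le2\rho/\lambda_j\quad\text{for all }\mathcal R\subset I\text{ with }|\mathcal R|\le q.
$$
Choose $I$ arbitrarily if no set qualifies, and put $x_j=W_j(1_I)$.

By hypothesis, $r_j$ is independent of the honest points of block $j$. Apply Pinelis' inequality to the sum of $v_s(w_j)$ over $\mathcal H$, and to the sum over each honest machine. By (3), with probability $1-\gamma$,
$$
\|W_j(1_{I'})-w_j\|\le\rho/\lambda_j\quad\text{for all }j\text{ and all }I'\subset\mathcal H\text{ with }|I'|\ge m-2q.
$$
Then $\mathcal H$ qualifies. For the chosen $I$, taking $\mathcal R=I\cap\mathcal B$ gives $\|x_j-w_j\|\le3\rho/\lambda_j$. Lemma 1 finishes the proof. ∎

**Proposition 2.** Choose $k=\lfloor\gamma/(2\alpha)\rfloor\ge2J$ machines uniformly at random, and form the blocks from their data alone. All of them are honest with probability at least $1-\gamma/2$. In that case, (3) and Pinelis' inequality give the hypothesis of Lemma 1 with $\rho=C\sqrt{J\ell/(kn)}$, except with probability $\gamma/2$. ∎

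## C Proof of Theorem 2

Symbols introduced in this appendix are local to it. We construct a loss with $V=6$ and $L=3$, and show that $\|\nabla F(\widehat w)\|>\varepsilon$ with the stated probability. The theorem follows by replacing $\varepsilon$ with $6\varepsilon$ and rescaling the loss and its argument. Set
$$
p=\lfloor d/2\rfloor,\quad s=50\varepsilon,\quad \eta=\frac1{dN},\quad \ell_0=\log(dN),\quad \Lambda=\frac{\sqrt d}\eta,\quad R=\frac{3\Lambda\sqrt d}\eta.
$$

### C.1 The Loss

Write $w=(x,x')\in\mathbb R^p\times\mathbb R^{d-p}$ and $y=\langle x',\mathbf 1\rangle/\sqrt{d-p}$. Let $h(x)=\sqrt{1+\|x\|^2}$ in any dimension, and let $a=\nabla h(x/R)$. Thus $\|a\|<1$.

A data point is $z=(u,t,e)\in\mathbb R^p\times\mathbb R^p\times\{\pm1\}^d$. Call it *regular* if $\|u\|\le3$, $\|u\|_\infty\le C\sqrt{\ell_0/d}$ and $\|t\|\le\eta R$. For regular $z$, define
$$
f(w;z)=sR\,h(x/R)-\langle u,x\rangle+h\big(y-\langle t,a\rangle\big)+\frac{\langle e,w\rangle}{\sqrt d}.
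$$
For other $z$, use the same formula with $u=t=0$. In all our distributions, $u,t,e$ are independent, $t\sim\mathcal N(\theta,\mathrm I)$, and $e$ is uniform. Put $\bar u=\mathbb E[u\,1\{z\text{ regular}\}]$.

**Lemma 5.** *Each $f(\cdot;z)$ is convex, $6$-Lipschitz and $3$-smooth. Suppose that $\|\bar u\|\le3s/4$ and that $z$ is irregular with probability at most $\eta^2$. Then $F$ has a minimizer of norm at most $Cd^3N^2$, and $\|\nabla F(w)\|\le\varepsilon$ implies*
$$
\|sa-\bar u\|\le\varepsilon+\eta,\qquad |y-\langle\theta,a\rangle|\le40\varepsilon.
$$

*Proof.* Evaluate $h$ and its derivatives at $x/R$. Its Hessian form is $Q(b)=(\|b\|^2-\langle a,b\rangle^2)/h$, so $\|b\|^2/h^3\le Q(b)\le\|b\|^2/h$. Differentiating once more gives
$$
\nabla^3h[t,b,b]=-\frac{\langle a,t\rangle Q(b)+2\langle a,b\rangle\nabla^2h[t,b]}h.
$$
By Cauchy–Schwarz for $Q$, this has absolute value at most $3\|t\|Q(b)$.

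Consider a direction that changes $x$ by $b$ and $y$ by $b'$. The second derivative of $f$ in this direction is
$$
\frac sRQ(b)+h''\cdot\Big(b'-\frac{\nabla^2h[t,b]}R\Big)^2-\frac{h'}{R^2}\nabla^3h[t,b,b],
$$
where $h'$ and $h''$ are evaluated at $y-\langle t,a\rangle$. This is at least $(s-3\eta)Q(b)/R\ge0$, and it is at most $3$ for unit directions. The gradient is
$$
\nabla f=\Big(sa-u-\frac{h'}R\nabla^2h\,t,\ \ \frac{h'\,\mathbf 1}{\sqrt{d-p}}\Big)+\frac e{\sqrt d}, \tag{12}
$$
and its norm is at most $6$.

The function $F$ depends only on $(x,y)$. It satisfies $F\ge s\|x\|/4+|y|-\eta R$ and $F(0)=sR+1$. So it has a minimizer of norm $O(R)=O(d^3N^2)$.

If $\|\nabla F(w)\|\le\varepsilon$, then (12) gives the bound on $sa-\bar u$. It also gives $|\mathbb E\,h'(b+\|a\|g)|\le2\varepsilon$, where $b=y-\langle\theta,a\rangle$ and $g\sim\mathcal N(0,1)$. As a function of $b$, this expectation is odd and increasing. On $[-1,1]$ its derivative is at least $\mathbb P\{|g|\le1\}\,h''(2)>1/20$. Hence $|b|\le40\varepsilon$. ∎

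By (12), each coordinate of $\nabla f-\nabla F$ is bounded by $C\sqrt{\ell_0/d}$. Because of $e$, each has variance at least $1/d$. This proves the skewness and tail claims of Section 5.

### C.2 The Prior and the Attack

Draw $\theta\sim\mathcal N(0,\Lambda^2\mathrm I)$, and put $\tau^2=s^2/(4p)$. We first describe a *nominal* joint law for the $u$-components of all $N$ points. It is built from $K$ vectors
$$
U_j=\nu+\sigma(G_j-\bar G),\qquad j\in[K]. \tag{13}
$$
Here the $G_j$ are independent standard Gaussian vectors with average $\bar G$, and $\nu\sim\mathcal N(0,\tau^2\mathrm I)$ is independent of $(G_j-\bar G)_j$. Let $A$ be an independent uniform $r$-subset of $[K]$, and define
$$
Y_j=\frac{U_j-\nu}\sigma+\frac{\sigma\nu}{K\tau^2}.
$$

**Case 1: $q\le3n\ell_0$.** Take $K=m$, $r=q$, $\sigma=1/\sqrt{np}$ and $\mathcal B=A$. Draw $\mu\sim\mathcal N(0,(\tau^2-\sigma^2/m)\mathrm I)$. This variance is positive because $\varepsilon\ge N^{-1/2}$. Under $\mathcal D$, let $u\sim\mathcal N(\mu,\mathrm I/p)$, and nominally let every machine sample from this law.

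The machine averages $U_j=\mu+\sigma G_j$ satisfy (13) with $\nu=\mu+\sigma\bar G$. Put
$$
\zeta=\frac1{\sqrt r}\sum_{j\in A}G_j=\frac1{\sqrt r}\sum_{j\in A}Y_j+\zeta',\qquad \zeta'=\sqrt r\Big(\bar G-\frac{\sigma\nu}{K\tau^2}\Big).
$$
Since $\mathrm{Cov}(\bar G,\nu)=(\sigma/K)\mathrm I$, the Gaussian vector $\zeta'$ is independent of $A$ and of all the $u$-data.

**Case 2: $q>3n\ell_0$.** Take $K=\lceil4N/q\rceil$, $r=1$ and $\sigma=1/\sqrt p$, and write $A=\{j_0\}$. Draw the $U_j$ from (13). Give each of the $N$ points an independent uniform label $j\in[K]$, and set its $u$-component to $U_j$.

Under $\mathcal D$, let $u$ be uniform on $\{U_j:j\ne j_0\}$. Let $\mathcal B$ be the set of machines on which label $j_0$ occurs. Given $\mathcal D$ and $\mathcal B$, the other machines hold i.i.d. points from $\mathcal D$. Label $j_0$ has expected count at most $q/4$, so $\mathbb P\{|\mathcal B|>q\}\le(e/4)^q\le\eta$. If $|\mathcal B|<q$, pad it with machines that behave honestly.

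Direct computation gives $\mathrm{Cov}(Y_j,U_i)=\sigma1\{i=j\}\mathrm I$. Each coordinate of $Y_j$ has variance $1-1/K+4/(Ks)^2\le2$. Let $\zeta$ be $Y_{j_0}$ normalized to identity covariance, and let $\zeta'=0$.

**Common properties.** In both cases $\zeta$ is standard Gaussian and independent of $\mathcal D$, $A$, $\mathcal B$ and the honest data. Also,
$$
\zeta=\frac\kappa{\sqrt r}\sum_{j\in A}Y_j+\zeta'\quad\text{with }\kappa\ge\frac1{\sqrt2}. \tag{14}
$$
Let $\delta_0=\sigma\sqrt{rp}/K$. This equals $\sqrt{\alpha/N}$ in Case 1 and $1/K\ge\alpha/(5n)$ in Case 2. In both cases $\delta_0\ge c\delta/\sqrt{\ell_0}$. Therefore
$$
K\delta_0^2\ge\frac\alpha{5n},\qquad \varepsilon^2\le c_0\,\delta_0\sqrt{p/N}, \tag{15}
$$
where $c_0$ can be made arbitrarily small through the constant in the theorem.

**The attack.** The Byzantine machines draw their $t$- and $e$-components honestly. They compute the average $\bar t$ over all $N$ points and draw a uniform sign $S$. They then sample their $u$-components from the nominal law, conditioned on $\mathcal D$, $A$, $\mathcal B$, the honest data, and
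$$
\zeta=S\sqrt N(\bar t-\theta).
$$
The right side is standard Gaussian. It is independent of $\mathcal D,A,\mathcal B,S$, the honest $u$-data, the $e$-data and the residuals $t_i-\bar t$. So the $u$-data, $A$ and $\zeta$ have exactly their nominal joint law, independently of $\theta$, $S$, the $e$-data and the residuals. Finally,
$$
\bar t=\theta+S\zeta/\sqrt N. \tag{16}
$$

### C.3 The Probability of Failure

Let the *view* consist of all reported data, all the $U_j$, and the algorithm's coins. Since every machine follows the protocol, the output $(a,y)$ is a function of the view. Define
$$
\mathcal E=\{\|sa-\nu\|>s/10\}\cup\{|y-\langle\theta,a\rangle|>40\varepsilon\}.
$$

**Step 1: decoupling the view.** Condition on the $u$-data, the $e$-data, the residuals, $A$, $S$ and $\zeta$. Then $\bar t\sim\mathcal N(S\zeta/\sqrt N,\Lambda^2\mathrm I)$. Replace $\bar t$ by an independent $\mathcal N(0,\Lambda^2\mathrm I)$ vector, and define $\theta$ by (16). This changes the probability of $\mathcal E$ by at most $\mathbb E\|\zeta\|/(\Lambda\sqrt N)\le\eta$.

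Under the modified law, $A$, $S$, $\zeta'$ and the view are independent. By Gaussian concentration, except with probability $Ce^{-cp}\le\eta$, the view satisfies
$$
\tfrac25s\le\|\nu\|\le\tfrac35s,\qquad \sup_{\|b\|\le1}\sum_j\langle b,G_j-\bar G\rangle^2\le8(p+K).
$$
Fix such a view. If $\|sa-\nu\|>s/10$, then $\mathcal E$ holds. Otherwise,
$$
\langle a,\nu\rangle\ge\|\nu\|(\|\nu\|-s/10)/s\ge s/10.
$$

**Step 2: correlation with the fabricated data.** Let $X=\sum_{j\in A}\langle a,Y_j\rangle$. Given the view, it is random only through $A$. Since $\sum_jY_j=\sigma\nu/\tau^2$, the formulas for sampling without replacement give
$$
\mathbb EX=\frac{r\sigma\langle a,\nu\rangle}{K\tau^2}\ge\frac{2\delta_0\sqrt{rp}}{5s},\qquad \mathrm{Var}\,X\le\frac{8r(p+K)}K.
$$
By (15) and $\varepsilon^2\ge1/N$, we have $\varepsilon^2\le c_0^2p\delta_0^2$. Hence
$$
\frac{\mathrm{Var}\,X}{(\mathbb EX)^2}\le50\Big(\frac{s^2}{K\delta_0^2}+\frac{s^2}{p\delta_0^2}\Big)\le C\Big(\frac{n\varepsilon^2}\alpha+1\Big).
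$$
Put $P_0=\min\{1,\alpha/(n\varepsilon^2)\}$. Cantelli's inequality gives $\mathbb P\{X\ge\mathbb EX/2\}\ge cP_0$.

**Step 3: the error in the inner product.** By (14) and (16),
$$
y-\langle\theta,a\rangle=\big(y-\langle\bar t,a\rangle\big)+\frac S{\sqrt N}\Big(\frac{\kappa X}{\sqrt r}+\langle a,\zeta'\rangle\Big).
$$
The first term is fixed by the view. Given $A$, with probability at least $1/4$ we have $\langle a,\zeta'\rangle\ge0$ and $S$ has the sign of that term. If also $X\ge\mathbb EX/2$, then (15) gives
$$
|y-\langle\theta,a\rangle|\ge\frac{\delta_0\sqrt{p/N}}{8s}>40\varepsilon.
$$
Returning to the true law, we obtain $\mathbb P(\mathcal E)\ge cP_0-2\eta$.

**Step 4: fixing an instance.** Averaged over the prior, a fresh $u$ is centered Gaussian with covariance at most $(2/p)\mathrm I$, and $t\sim\mathcal N(0,(\Lambda^2+1)\mathrm I)$. Gaussian tail bounds and $d\ge C\log N$ give
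$$
\mathbb E\big[(1+\|u\|)1\{z\text{ irregular}\}\big]\le\eta^3.
$$
By Markov's inequality, the same expectation under $\mathcal D$ is at most $\eta^2$, except with probability $\eta$.

The distance $\|\mathbb E_{\mathcal D}u-\nu\|$ equals $\sigma\|\bar G\|$ in Case 1 and $\sigma\|G_{j_0}-\bar G\|/(K-1)$ in Case 2. Except with probability $\eta$, it is at most $2/\sqrt N+\alpha/n\le2\varepsilon$.

Thus, except with probability $C\eta$, all of the following hold:

- $\|\bar u-\nu\|\le3\varepsilon$ and $\|\bar u\|\le3s/4$;
- irregular points have probability at most $\eta^2$;
- $|\mathcal B|\le q$.

In that case Lemma 5 shows that Assumption 1 holds, and that $\mathcal E$ implies $\|\nabla F(\widehat w)\|>\varepsilon$.

Since $P_0\ge1/N=d\eta$ and $d$ is large, the error terms total less than half of $cP_0$. So, with probability at least $cP_0/2$, the instance is admissible and the algorithm fails. Averaging over the prior yields a fixed $\mathcal D$ and $\mathcal B$ with at least this failure probability. ∎

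## D Proof of Corollary 1

The upper bound follows from Theorem 1, Proposition 2 and the trivial bound $\|\nabla F\|\le V$. When $\gamma\le\alpha/n$, the last entry of the minimum is at least $1$, so Proposition 2 is not needed.

The first two terms of the lower bound are known (Yin et al., 2018; Alistarh et al., 2018). We check that they apply to our class. Take $f(w;z)=\sqrt{1+w_1^2}-zw_1$, where $z\in\{\pm1\}$ has law $P_\pm$ with mean $\pm2\varepsilon$. No point has gradient norm at most $\varepsilon$ under both laws.

If $\varepsilon\le c/\sqrt N$, then $\mathrm{TV}(P_+^N,P_-^N)\le1/2$, so every algorithm fails with probability at least $1/4$.

If $\varepsilon\le c\alpha/\sqrt n$, then $\mathrm{TV}(P_+^n,P_-^n)\le\alpha/4$. Hence there are laws $Q_\pm$ with
$$
(1-\tfrac\alpha4)P_+^n+\tfrac\alpha4Q_+=(1-\tfrac\alpha4)P_-^n+\tfrac\alpha4Q_-.
$$
Corrupting each machine independently with probability $\alpha/4$ makes the two cases indistinguishable. By Markov's inequality, the budget $q$ is exceeded with probability at most $1/4$. So every algorithm again fails with probability at least $1/4$.

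For the third term, apply Theorem 2 with
$$
\varepsilon=c\min\Big\{1,\ \frac{\Gamma}{\log^{1/4}(dN)},\ \sqrt{\frac\alpha{\gamma n}}\Big\}
$$
and a small enough $c$. The resulting failure probability exceeds $\gamma$. The theorem is unavailable only if $\varepsilon<1/\sqrt N+\alpha/n$ or $d<C\log N$. In both cases the third term is at most a logarithmic multiple of the first two, using $\Gamma\le\delta+\sqrt{d/N}$ in the second. ∎
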